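\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof of Stability for Fully Distributed Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit \alg{Reflect}, the fully distributed scheduling algorithm of \'Asgeirsson, Halld\'orsson and Mitra for the physical (SINR) model. They showed that its efficiency is independent of the number of links, in any metric space and for any length-monotone, sublinear power assignment that gives each link twice the signal it needs to overcome the noise. We give a short, self-contained proof of this theorem with no loss in the bound. Arrivals are i.i.d.\ with finite variance; with infinite variance, no algorithm keeps the expected queues bounded. The geometric part of the proof is a single chain of triangle inequalities. It needs no signal strengthening, no separation lemma and no division of the senders into near and far.
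\end{abstract}

\maketitle

\section{Introduction}
Links in a wireless network share one medium, so each transmission makes the others harder to decode. When packets keep arriving at random, a scheduling algorithm has to resolve this contention quickly enough to keep the queues bounded, that is, to keep the network \emph{stable}. Tassiulas and Ephremides \cite{TE92} determined the arrival rates for which this is possible. Their policy is centralized, and simpler algorithms are judged by their \emph{efficiency}: the fraction of those rates that they can sustain.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} studied this question in the SINR model, where interference accumulates over all senders. In their algorithm, \alg{Reflect}, each link transmits with probability proportional to its own arrival rate and knows nothing about the other links. Under a mild assumption on the noise, they proved that for length-monotone, sublinear powers its efficiency does not deteriorate with the number of links.

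The main work in their proof is to bound the effect of a feasible set of links on an arbitrary link. They first partition the set into more robust sets, using the signal-strengthening theorem of \cite{HW09}. In each part they select two extremal links. They then show by contradiction, using a separation lemma from \cite{Hal}, that at most one sender is close to the affected receiver, and finally estimate the remaining senders.

In this paper, we replace these steps by one inequality. We cap the interference from each sender at a common level, chosen to be no larger than any link's own signal. The capped interference at a given point is then at most a constant times the true interference at the nearest receiver of the feasible set. This holds for every sender, however close, so the required bound follows from the SINR condition at that one receiver. Markov's inequality and a short queueing calculation, which we include, complete the proof.

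Section \ref{sec:result} recalls the algorithm and states the theorem. The model is defined in Section \ref{sec:model}, earlier arguments are discussed in Section \ref{sec:related}, and Section \ref{sec:proof} contains the proof.

\section{Algorithm and Result}
\label{sec:result}
A network consists of $n$ links. Link $l_v$ has a sender $s_v$ and a receiver $r_v$, which are distinct points of a metric space. On average, $m_v$ packets arrive at $s_v$ per time slot. The algorithm of \cite{AHM} is the following.

\begin{algorithm}[H]
\caption{Reflect (at link $l_v$, starting from an empty queue)}
\begin{algorithmic}[1]
\FOR{each slot $t = 1, 2, \ldots$}
  \STATE Enqueue the packets that arrive in slot $t$
  \STATE If a packet is waiting, transmit one with probability $2.5\, m_v$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Below, $\alpha$ is the path-loss exponent, $\beta$ the SINR threshold and $N$ the noise. We write $\Delta$ for the ratio of the largest to the smallest link length, and $R$ for the ratio of the strongest to the weakest signal that a link receives from its own sender.

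\begin{theorem}
\label{th:main}
Consider a network in any metric space, with powers under which every signal is at least $2\beta N$, and with arrivals that are i.i.d.\ over time and have finite variance. Then \alg{Reflect} has efficiency ratio at least $1/(5K)$, where
\[ K = 1 + 3^\alpha \max\{2, 1/\beta\}\, R \ . \]
For every length-monotone, sublinear power assignment we have $R \le \Delta^\alpha$, so the efficiency ratio is $\Omega(\Delta^{-\alpha})$, independently of $n$.
\end{theorem}

This contains Theorem 1 of \cite{AHM} in its quantitative form. The ratio obtained there is $1/(6\kappa\Delta^\alpha)$, where each of $\lceil 2\cdot 3^\alpha/\beta\rceil^2$ parts contributes $3^{\alpha+1}$ to $\kappa$. When $R \le \Delta^\alpha$, we have $K \le \kappa\Delta^\alpha$ for every $\beta$, and $K \le 3^{\alpha+1}\Delta^\alpha$ for $\beta \ge 1/2$. The condition on the noise is the one assumed in \cite{AHM}. Finite variance is not stated there, but it is necessary for bounded expected queues under any algorithm. The remark at the end of Section \ref{sec:proof} proves this, and shows that without it the queues are still bounded in probability.

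\section{Some Preliminaries}
\label{sec:model}
Fix $\alpha, \beta > 0$ and $N \ge 0$. Put $d_{xv} = d(s_x, r_v)$, and let $\ell_x = d_{xx}$ be the length of $l_x$. Link $l_x$ transmits with power $P_x > 0$. Its \emph{interference} at $r_v$ and its own \emph{signal} are
\[ I_x(v) = P_x/d_{xv}^\alpha \qquad\text{and}\qquad \sigma_x = P_x/\ell_x^\alpha \ , \]
with $I_x(v) = \infty$ if $d_{xv} = 0$. Thus $R = \sigma_{\max}/\sigma_{\min}$. When the links of a set $S$ transmit together, $l_v \in S$ \emph{succeeds}, and one packet leaves its queue, if and only if
\begin{equation}
\label{eq:sinr}
N + \sum_{l_x \in S\setminus\{l_v\}} I_x(v) \le \frac{\sigma_v}{\beta} \ .
\end{equation}
The set $S$ is \emph{feasible} if all its links succeed. The power assignment is \emph{length-monotone} if $\ell_x \le \ell_v$ implies $P_x \le P_v$, and \emph{sublinear} if $\ell_x \le \ell_v$ implies $\sigma_x \ge \sigma_v$.

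\begin{assumption}
\label{as:noise}
Every link $l_v$ has $\sigma_v \ge 2\beta N$.
\end{assumption}
In \cite{AHM} this is written as $c_v \le 2\beta$, for the positive quantity $c_v = \beta/(1 - \beta N/\sigma_v)$.

We use a variant of affectance \cite{HW09,KV10} in which all links share one normalization.

\begin{defn}
Let $\tau = \sigma_{\min}/\max\{1, 2\beta\}$. The \emph{affectance} of $l_x$ on $l_v$ is
\[ a_x(v) = \min\{1,\ I_x(v)/\tau\} \ . \]
\end{defn}
For every link $l_v$, the level $\tau$ satisfies
\begin{equation}
\label{eq:tau}
\tau \le \sigma_v \qquad\text{and}\qquad N + \tau \le \sigma_v/\beta \ .
\end{equation}
The second inequality holds because $N$ and $\tau$ are each at most $\sigma_v/(2\beta)$. It says that every link tolerates a total interference of $\tau$.

It remains to describe the traffic. Packets arrive at the start of a slot. At each link $l_v$, the numbers of arrivals in successive slots are i.i.d.\ with mean $m_v$ and finite variance, and are independent of the algorithm's coin tosses. We do not need independence between the arrivals at different links.

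As in \cite{TE92,AHM}, the \emph{throughput region} $\Lambda$ consists of the rate vectors dominated by a convex combination of characteristic vectors of maximal feasible sets. Thus $m \in \gamma\Lambda$ means that there are feasible sets $M_i$ and weights $w_i \ge 0$ with
\begin{equation}
\label{eq:rates}
\sum_i w_i = \gamma \qquad\text{and}\qquad m_x \le \sum_{i :\, l_x \in M_i} w_i \quad\text{for every link } l_x \ .
\end{equation}

\begin{defn}
A network is \emph{stable} if the expected length of each queue is bounded uniformly in time. An algorithm has \emph{efficiency ratio} at least $\gamma$ if it keeps the network stable whenever $m \in \gamma\Lambda$.
\end{defn}

\section{Related work}
\label{sec:related}
We keep the outline of \cite{AHM}: bound the affectance from one feasible set, average over \eqref{eq:rates}, and apply Markov's inequality. The parameter $R$ is also implicit there. What changes is the proof of the first step. For linear power ($P_x$ proportional to $\ell_x^\alpha$), that step also appears in \cite{HM12}, again by way of signal strengthening and separation.

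The closest precedent for our Lemma \ref{lem:load} is the lower bound on schedule length of Fangh\"anel, Kesselheim and V\"ocking \cite{FKV}. They show that $\sum_{l_x \in S} \min\{1, (\ell_x/d(s_x,p))^\alpha\} = O(1)$ at every node $p$, when $S$ is feasible under linear power. The idea of charging capped interference to the nearest receiver, without signal strengthening, is theirs; they estimate the near and the far senders separately. Our lemma streamlines their argument. The chain \eqref{eq:chain} replaces both estimates, and the cap $\tau$ makes it apply to every power assignment. The same chain is familiar from reassigning clients in metric facility location (see, e.g., \cite{GT08}).

The queueing step, for which \cite{AHM} refers to a textbook, uses classical ideas. Letting idle links toss coins is the dominant-system device for ALOHA (see \cite{RE88}), the recursion is Lindley's \cite{Lin52}, and the second-moment calculation is Kingman's \cite{Kin62}.

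Other distributed protocols attain efficiency $\Omega(1/\log^2 n)$ for length-monotone, sublinear powers, using carrier sensing \cite{AHM2} or a global clock and knowledge of the network size \cite{Kes12}. The latter paper also obtains constant efficiency for linear power. These results concern different algorithms and do not give Theorem \ref{th:main}.

\section{Proof of Stability}
\label{sec:proof}
The hypotheses of monotonicity and sublinearity are used only to bound $R$.

\begin{observation}
\label{obs:ratio}
For a length-monotone, sublinear power assignment, $R \le \Delta^\alpha$.
\end{observation}
\begin{proof}
Let $l_x$ be a shortest link and $l_y$ a longest one. Sublinearity gives $R = \sigma_x/\sigma_y = (P_x/P_y)\Delta^\alpha$, and monotonicity gives $P_x \le P_y$.
\end{proof}

All of the geometry is in the next lemma.

\begin{lemma}
\label{lem:load}
For every feasible set $S$ and every link $l_v$, we have $\sum_{l_x \in S} a_x(v) \le K$.
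\end{lemma}
\begin{proof}
We may assume that $S$ is nonempty. Let $l_u$ be a link of $S$ whose receiver is nearest to $r_v$. For every $l_x \in S$,
\begin{equation}
\label{eq:chain}
d_{xu} \le d_{xv} + d(r_v, r_u) \le d_{xv} + d(r_v, r_x) \le 2 d_{xv} + \ell_x \le 3\max\{d_{xv}, \ell_x\} \ .
\end{equation}
Hence $3^\alpha I_x(u) \ge \min\{I_x(v), \sigma_x\} \ge \tau\, a_x(v)$, because $\sigma_x \ge \tau$. Using $a_u(v) \le 1$ and then condition \eqref{eq:sinr} for $l_u$, we get
\[ \sum_{l_x \in S} a_x(v) \le 1 + \frac{3^\alpha}{\tau} \sum_{l_x \in S\setminus\{l_u\}} I_x(u) \le 1 + \frac{3^\alpha \sigma_{\max}}{\beta\tau} = K \ . \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $m$ satisfy \eqref{eq:rates} with $\gamma = 1/(5K)$. In particular, $2.5\, m_x \le 1/2$ is a valid probability. Fix a link $l_v$. We may assume that $m_v > 0$, since otherwise its queue stays empty.

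\emph{Service.} Let every link toss its coin in every slot, even if it has nothing to send. Let $X_t$ be the set of links whose coin says ``transmit'' in slot $t$, and put $Z_t = \sum_{l_x \in X_t\setminus\{l_v\}} a_x(v)$. By \eqref{eq:rates} and Lemma \ref{lem:load},
\[ \Ex(Z_t) \le 2.5 \sum_{l_x} m_x\, a_x(v) \le 2.5 \sum_i w_i \sum_{l_x \in M_i} a_x(v) \le 2.5\,\gamma K = \frac12 \ . \]
Let $B_t$ be the indicator of the event that $l_v \in X_t$ and $Z_t < 1$. These two conditions are independent, so Markov's inequality gives $\Ex(B_t) \ge \frac54 m_v$.

Suppose that $B_t = 1$. Then no term of $Z_t$ is capped, so the total interference at $r_v$ from $X_t \setminus \{l_v\}$ is less than $\tau$. Only links of $X_t$ transmit, so by \eqref{eq:tau} the link $l_v$ delivers a packet if it has one.

\emph{Queue length.} Let $A_t$ be the number of arrivals at $l_v$ in slot $t$, and let $Q_t$ be the queue length at the end of that slot. Since $B_t$ depends only on the coins of slot $t$, the variables $\xi_t = A_t - B_t$ are i.i.d., with mean $-\varepsilon$ for some $\varepsilon \ge m_v/4$. We have just shown that $Q_t \le (Q_{t-1} + \xi_t)^+$, where $y^+ = \max\{y, 0\}$. By induction $Q_t \le W_t$, where $W_0 = 0$ and
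\begin{equation}
\label{eq:lindley}
W_t = (W_{t-1} + \xi_t)^+ = \max_{0 \le k \le t}\ \sum_{j = k+1}^{t} \xi_j \ .
\end{equation}
Omitting $k = 0$ from the maximum for $W_{t+1}$ leaves a variable distributed as $W_t$. Also, $\xi_{t+1}$ is independent of $W_t$. Therefore
\[ \Ex(W_t^2) \le \Ex(W_{t+1}^2) \le \Ex\big((W_t + \xi_{t+1})^2\big) = \Ex(W_t^2) - 2\varepsilon\, \Ex(W_t) + \Ex(\xi_1^2) \ . \]
All terms are finite because the arrivals have finite variance. Thus $\Ex(Q_t) \le \Ex(W_t) \le \Ex(\xi_1^2)/(2\varepsilon)$ for every $t$, and the network is stable. The last sentence of the theorem follows from Observation \ref{obs:ratio}.
\end{proof}

Under linear power all signals are equal, so $R = 1$ and we also recover the corollary in \cite{AHM}.

\begin{corollary}
With linear power, and with noise and arrivals as in Theorem \ref{th:main}, \alg{Reflect} has efficiency ratio at least a positive constant that depends only on $\alpha$ and $\beta$.
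\end{corollary}

\noindent\textbf{Remark:}
Finite variance cannot be dropped. A link delivers at most one packet per slot, so under any algorithm at least $(A_{t+1-k} - k)^+$ of the packets that arrived in slot $t+1-k$ are still waiting after slot $t$. Hence $\Ex(Q_t) \ge \sum_{k=1}^t \Ex((A_1 - k)^+)$. This sum tends to $\Ex(A_1(A_1 - 1))/2$, which is infinite if the variance is.

Even then, \alg{Reflect} keeps the queues bounded in probability at the same rates, since the proof up to \eqref{eq:lindley} uses only means. Reversing the order of $\xi_1, \ldots, \xi_t$ shows that every $Q_t$ is stochastically dominated by $\sup_{k \ge 0} (\xi_1 + \cdots + \xi_k)$, which is almost surely finite by the strong law of large numbers.

\end{document}
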